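\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ln}[1]{\lVert #1\rVert_{L^2}}

\title{The Optimal Transient Time of Distributed Stochastic Gradient Methods on Every Network in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

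\begin{document}
\maketitle

\begin{abstract}
A connected network of $n$ agents has to minimize a strongly convex average of smooth local costs on $\R^p$, using one stochastic gradient per agent and one exchange between neighbors per iteration. Huang and Pu proved that exact diffusion attains the error of centralized stochastic gradient descent after a transient time $\mo(n/(1-\lambda_2))$, where $1-\lambda_2$ is the spectral gap. Later methods lowered this to $\tilde\mo(1/\sqrt{1-\lambda_2})$. We determine the shortest possible transient time. For fixed dimension and fixed condition number $\kappa\ge3$, on every connected graph, it equals
\[
\min_{o}\int_0^{2\log n}\frac{R_o(u)}{1+u}\,du
\]
up to constant factors, where $R_o(u)$ is the radius of the smallest ball around agent $o$ that misses at most a fraction $e^{-u}$ of the agents. A new algorithm gives the upper bound. The lower bound covers all algorithms, including randomized ones with unlimited messages. On rings, grids and bounded-degree expanders of diameter $D$ we also find the order in every dimension, namely $Dp\log(1+p^{-1}\log n)$. In particular, in fixed dimension the optimum is $\Theta(n\log\log n)$ on a ring and $\Theta(\sqrt n\log\log n)$ on a square grid, and both are attained with one vector per link per iteration.
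\end{abstract}

\section{Introduction}

This paper concerns agents $\N=\{1,\dots,n\}$, placed at the nodes of a graph $\mathcal G$, whose common task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The local costs $f_i$ are smooth and need not be convex. Their average is strongly convex, with minimizer $x^*$.

By a \emph{method} we mean any procedure of the following kind. At iteration $k\ge0$, agent $i$ holds an estimate $x_{i,k}$, chooses a point $z_{i,k}$, and observes a noisy gradient $g_{i,k}$ of $f_i$ there. It then sends messages to its neighbors, which arrive before iteration $k+1$. Estimates, queries and messages are measurable, possibly randomized, functions of what the agent has seen. The graph and the problem constants are known, while the costs are accessible only through the samples.

\begin{assumption}\label{as:noise}
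Let $\mathcal F_k$ be generated by the samples of iterations before $k$ and by all random choices up to the selection of the points $z_{i,k}$. Given $\mathcal F_k$, the vectors $g_{i,k}$, $i\in\N$, are independent, and
\[
\E[g_{i,k}\mid\mathcal F_k]=\nabla f_i(z_{i,k}),\qquad
\E[\norm{g_{i,k}-\nabla f_i(z_{i,k})}^2\mid\mathcal F_k]\le\sigma_i^2 .
\]
\end{assumption}

Centralized stochastic gradient descent (SGD) with $n$ samples per step has mean square error $\mo(1/(nk))$. The \emph{transient time} of a distributed method is the number of iterations after which it does equally well. Huang and Pu \cite{HP} bounded it by $\mo(n/(1-\lambda_2))$ for their method EDAS, where $1-\lambda_2$ is the spectral gap of the mixing matrix. They left lower bounds for general classes of methods as future work.

We shorten the transient time and prove a matching lower bound. Both are expressed through graph distances. Let $\B(o,r)$ be the set of agents within distance $r$ of $o$, and define
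\begin{equation}\label{eq:Gamma}
R_o(u):=\min\bigl\{r\in\{1,2,\dots\}:|\N\setminus\B(o,r)|\le ne^{-u}\bigr\},\qquad
\Gamma_p:=\min_{o\in\N}\int_0^{2\log n}\frac{R_o(u)}{1+u/p}\,du .
\end{equation}

\subsection{Related Work}

Table~\ref{tab:known} lists transient times for problem \eqref{eq:problem}. Distributed SGD (DSGD) needs $\mo(n/(1-\lambda_2)^2)$ iterations \cite{POP}. Exact diffusion removes one power of the gap \cite{HP,YAH}, and the momentum tracking method DSMT reaches $\mo(\sqrt{n/(1-\lambda_2)})$ \cite{HPN}. Minibatches combined with several accelerated gossip rounds give $\tilde\mo(1/\sqrt{1-\lambda_2})$ \cite{YAH,Yuan22}. Sun and Yuan \cite{SY} also accelerate the dependence on the condition number, and Kluger, Attia and Koren \cite{KAK} treat the convex case up to logarithms. The strongly convex guarantees contain a term of order at least $\log(1/\epsilon)/\sqrt{1-\lambda_2}$ for accuracy $\epsilon$. On a ring they therefore give no bound below $n\log n$.

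\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\hline
 & DSGD \cite{POP} & EDAS \cite{HP} & DSMT \cite{HPN} & Multi-gossip \cite{YAH,Yuan22} & This paper\\ \hline
Any graph & $\mo\bigl(\frac{n}{(1-\lambda_2)^2}\bigr)$ & $\mo\bigl(\frac{n}{1-\lambda_2}\bigr)$ & $\mo\bigl(\sqrt{\frac{n}{1-\lambda_2}}\bigr)$ & $\tilde\mo\bigl(\frac1{\sqrt{1-\lambda_2}}\bigr)$ & $\Theta(\Gamma_1)$\\
Ring & $\mo(n^5)$ & $\mo(n^3)$ & $\mo(n^{3/2})$ & $\tilde\mo(n)$ & $\Theta(n\log\log n)$\\ \hline
\end{tabular}
\caption{Transient times for fixed dimension and condition number. The message size needed for the last column is given in Corollary~\ref{cor:upper}; on a ring it is one vector.}
\label{tab:known}
\end{table}

Aggregation along a spanning tree is an established alternative to gossip, both with minibatches \cite{Dekel} and with delayed gradients \cite{AD}. You and Pu \cite{YP} study transient times of a tree-based method. Tyurin and Richt\'arik \cite{TR} obtain nearly optimal time complexities in terms of distances between workers. The lower bounds of \cite{AS,Scaman,Yuan22} split a hard function between two groups of agents, an idea we reuse. They need a dimension that grows with the number of rounds, and they restrict the directions in which a method may move.

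The work closest to ours in technique is that of Duchi, Ruan and Yun \cite{DRY}. They consider one function and a fixed number of batches of $n$ parallel queries, and show that $\mo(p\log\log n)$ batches nearly attain the sequential rate. The double logarithm, the strategy of searching a grid in a shrinking region, and lower bounds built on nested balls are due to that line of work; see also \cite{STU} for the nested construction. What we add is the treatment of a network, in which there are no common batches and each agent has its own cost and delay, together with bounds that lose only constant factors.

\subsection{Main Contribution}

First, we propose a method called ZSB (zooming over shrinking balls). Under the assumptions of \cite{HP} on the costs and the noise, its transient time is $\mo(\Gamma_p)$ (Theorem~\ref{thm:rate} and Corollary~\ref{cor:upper}). If the diameter is $D$ and a link carries $b$ vectors per iteration, this requires $bD\ge n^{\gamma}$ for some fixed $\gamma>0$. Hence $b=1$, the message size of EDAS, is enough on rings and grids.

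Second, we prove that every method needs $\Omega(\Gamma_1)$ iterations on every graph (Theorem~\ref{thm:every}). Since $\Gamma_p\le p\Gamma_1$, the optimal transient time in fixed dimension is determined for each graph separately. This is our main result.

Third, for a class of graphs that includes rings, grids and expanders, the two bounds match uniformly in the dimension (Theorem~\ref{thm:dim}).

These results have a price and some limits. ZSB uses a spanning tree and a precomputed schedule, whereas EDAS needs only mixing weights and a stepsize rule. The dependence on the condition number is not optimized. The gain over the bound $\mo(D\log n)$, which minibatch SGD on a tree already provides, concerns dimensions $p=o(\log n)$. For larger $p$, Theorem~\ref{thm:dim} shows that no gain is possible on the graphs it covers.

\subsection{Notation}

Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean and the operator norm, $\Ln{X}:=(\E\norm X^2)^{1/2}$, and $\bar\sigma^2:=\frac1n\sum_i\sigma_i^2$. The function $\ell_p(x):=p\log(1+x/p)$ is concave and satisfies $\log(1+x)\le\ell_p(x)\le x$. The initial point is $x_0$.

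\begin{assumption}\label{as:f}
The gradients $\nabla f_i$ are $L$-Lipschitz and $f$ is $\mu$-strongly convex. We set $\kappa:=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:G}
$\mathcal G$ is an undirected connected graph with $n\ge3$ nodes and diameter $D$.
\end{assumption}

Assumptions~\ref{as:noise}--\ref{as:G} are in force throughout.

\begin{definition}\label{def:K}
Fix $\mathcal G,p,\mu,L$, a noise level $\sigma>0$ and a constant $C_*\ge5$. Let $\mathcal P$ be the class of instances with $\bar\sigma\le\sigma$ and $\norm{x_0-x^*}^2\le n^3\sigma^2/\mu^2$. The transient time $K_T$ of a method is the least integer $K\ge1$ such that
\[
\frac1n\sum_{i=1}^n\E\norm{x_{i,k}-x^*}^2\le\frac{C_*\sigma^2}{\mu^2nk}
\qquad\text{for all $k\ge K$ and all instances in $\mathcal P$.}
\]
The \emph{optimal transient time} $K^*$ is the minimum of $K_T$ over all methods, with no limit on message size.
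\end{definition}

The bound of \cite{HP} assumes that the squared initial distances and the squared local gradients at $x^*$ each sum to $\mo(n^3)$. Definition~\ref{def:K} weakens the first condition and drops the second.

Section~\ref{sec:alg} describes ZSB and Section~\ref{sec:ana} analyzes it. Section~\ref{sec:main} contains the upper and lower bounds, which Section~\ref{sec:ex} evaluates on examples. The hard instances are constructed in the appendix.

\section{Algorithm}\label{sec:alg}

ZSB first brings the error down to the noise level and then runs minibatch SGD. Suppose that the error is $e^u$ times the noise level. Two observations make the first phase short. The signal is strong enough to split the agents among $e^{\Theta(u)}$ query points, which lowers $u$ by $\Theta(u/p)$ in a single stage. Moreover, the farthest $e^{-\Theta(u)}$ fraction of the agents may work at outdated points, so the stage need not wait for them. These observations account for the denominator and the numerator in \eqref{eq:Gamma}.

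Let each link carry $b\ge1$ vectors of $\R^p$ per iteration in each direction. Let the \emph{root} $o$ attain the minimum in \eqref{eq:Gamma}, and put
\[
\Lambda:=\log\min\{n,bD\},\qquad
\Psi:=\Gamma_p+\frac{D\log n}{1+\Lambda/p},\qquad
s_*:=\log(20\kappa^2),\qquad u_0:=8\log n .
\]
As long as $u_t\ge s_*$, set $s_t:=\min\{u_t,\Lambda\}/(10p)$ and
\[
u_{t+1}:=\begin{cases}
u_t-s_t&\text{if }s_t\ge s_*\quad\text{(\emph{zoom stage})},\\
u_t-1/(2\kappa)&\text{otherwise}\quad\text{(\emph{gradient stage})}.
\end{cases}
\]
Let $T\ge0$ be the first index with $u_T<s_*$. For $t<T$ we have
\begin{equation}\label{eq:steps}
1/(2\kappa)\le u_t-u_{t+1}\le u_t/2,
\end{equation}
and we define
\[
R_t:=R_o(4u_t),\qquad \A_t:=\B(o,R_t),\qquad \tau_t:=\lceil\Psi e^{-u_t}\rceil .
\]
Thus $\N=\A_0\supseteq\A_1\supseteq\cdots$. For each zoom stage fix an $e^{-2s_t}$-net $\mathcal Y_t$ of the unit ball of $\R^p$. By the usual volume bound, it can be chosen with cardinality
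\begin{equation}\label{eq:net}
G_t\le(3e^{2s_t})^p\le e^{3ps_t}.
\end{equation}
The schedule does not depend on the noise level or on $\norm{x_0-x^*}$.

\begin{algorithm}[ZSB]\label{alg}
The root starts from $w_0=x_0$. The estimate $x_{i,k}$ is the last iterate $w_t$ that agent $i$ has received, or $x_0$ if there is none.

\smallskip\noindent\emph{Phase I.} For $t=0,\dots,T-1$:
\begin{enumerate}
\item The root sends $w_t$ to $\A_t$. Every $i\in\N$, whether in $\A_t$ or not, computes the mean $v_i$ of $\tau_t$ new samples at the last iterate it has received. The root collects $\bar v_t:=\frac1n\sum_iv_i$.
\item In a gradient stage, $w_{t+1}:=w_t-\bar v_t/L$.
\item In a zoom stage, the root sends $r_t:=\norm{\bar v_t}/\mu$ to $\A_t$. On receiving it, each $i\in\A_t$ draws an independent uniform label $y_i\in\mathcal Y_t$ and computes the mean $v_i'$ of $\tau_t$ new samples at $w_t+r_ty_i$. The root collects
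\begin{equation}\label{eq:ghat}
\hat g(y):=\bar v_t+\frac{G_t}{n}\sum_{i\in\A_t:\,y_i=y}(v_i'-v_i),\qquad y\in\mathcal Y_t,
\end{equation}
and sets $w_{t+1}:=w_t+r_t\hat y$, where $\hat y$ minimizes $\norm{\hat g(y)}$.
\end{enumerate}
\emph{Phase II.} Let $\tau:=\lceil40\Psi\rceil$ and $m:=\lceil3\kappa\rceil$. For $t=T+j$, $j\ge0$, perform step 1 with $R_t=D$, $\A_t=\N$ and $\tau_t=\tau$, and set
\[
w_{t+1}:=w_t-\frac{3}{\mu(j+m)}\bar v_t .
\]
\end{algorithm}

Subtracting $v_i$ in \eqref{eq:ghat} is the control variate of \cite{JZ}. It removes all dependence on the local gradients at $x^*$.

\subsection{Communication Pattern}

Messages travel on a breadth-first tree rooted at $o$. An agent at depth $d$ executes its \emph{slot} $q\ge0$ at iteration $q+D-d$, so deeper agents run ahead of the root.

\begin{lemma}\label{lem:slots}
Step 1 can be executed in $2R_t+\tau_t$ slots, and step 3 in $2R_t+\tau_t+\lceil G_t/b\rceil$ slots.
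\end{lemma}
\begin{proof}
A child executes each slot one iteration before its parent. Suppose every agent holds a vector after sampling in slot $q$. If each adds its children's partial sums to that vector and forwards the result, the root has the total in its own slot $q$. One slot accommodates $b$ such sums.

In the other direction, a value known to the root at the start of slot $q$ reaches depth $d$ before iteration $q+D+d$, which is slot $q+2d$ at that depth. So each step consists of $2R_t$ slots of broadcast, $\tau_t$ slots of sampling, and the summations. Different steps use disjoint ranges of slots, so the limits on samples and messages are respected.
\end{proof}

\subsection{Preliminary Analysis}

We have $R_o(u)\le D$ for all $u$. For $u>\log n$ the ball of radius $R_o(u)$ is all of $\N$, so $R_o(u)\ge D/2$. Together with $1+u/p\ge(1+u)/p$ and $0\le\Lambda\le\log n$, these facts give
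\begin{equation}\label{eq:facts}
\frac{D\log n}{4(1+p^{-1}\log n)}\le\Gamma_p\le\min\{p\Gamma_1,\;2D\ell_p(\log n)\},
\qquad \frac D2\le\Psi\le3D\log n .
\end{equation}

\begin{lemma}\label{lem:length}
Phase I takes $K_0\le C\kappa^2\Psi$ slots, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slots} and $R_t\ge1$,
\[
K_0\le7\sum_{t<T}R_t+2\Psi\sum_{t<T}e^{-u_t}+\sum_{t\text{ zoom}}G_t/b .
\]
By \eqref{eq:steps}, $\sum_{t<T}e^{-u_t}\le(1+2\kappa)e^{-s_*}\le1$. A zoom stage lowers $u_t$ by more than $1$, so there are at most $8\log n$ of them. From \eqref{eq:net} and $e^\Lambda\le bD$ we get $G_t/b\le De^{-0.7\Lambda}\le D/(1+0.7\Lambda)$. The last sum is therefore at most $12\Psi$.

It remains to bound $\sum_tR_t$. In both kinds of stage,
\[
1+\min\{u_t,\Lambda\}/p=1+10s_t\le22\kappa s_*(u_t-u_{t+1}).
\]
Also $R_o(4u)\ge R_t$ on $[u_t,u_{t-1}]$ for $1\le t<T$. Hence
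\[
\sum_{t<T}R_t\le D+22\kappa s_*\int_0^{u_0}\frac{R_o(4u)}{1+\min\{u,\Lambda\}/p}\,du .
\]
The range $u\le\Lambda/2$ contributes at most $\Gamma_p$ to the integral, by the substitution $u'=4u$. The remaining range contributes at most $16D\log n/(1+\Lambda/p)$. The claim follows from $D\le2\Psi$ and $s_*\le3\kappa$.
\end{proof}

\section{Analysis}\label{sec:ana}

Define
\[
E_t:=\Ln{w_t-x^*},\qquad
\nu:=\max\Bigl\{\frac{\bar\sigma}{\mu\sqrt{n\Psi}},\ n^{-8}\norm{x_0-x^*}\Bigr\}.
\]
We show by induction that $E_t\le e^{u_t}\nu$ during Phase I, and then solve the recursion of Phase II. The batch sizes were chosen so that
\begin{equation}\label{eq:batch}
\bar\sigma/\sqrt{n\tau_t}\le\mu e^{u_t/2}\nu\qquad(t<T).
\end{equation}

\subsection{Supporting Lemmas}

We use two standard facts. By Assumption~\ref{as:noise}, the errors of distinct samples are orthogonal, also after multiplication by $\mathcal F_k$-measurable weights $I_{i,k}\in\{0,1\}$. For finite sums this gives
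\begin{equation}\label{eq:orth}
\E\Bigl\|\sum_{i,k}I_{i,k}\bigl(g_{i,k}-\nabla f_i(z_{i,k})\bigr)\Bigr\|^2\le\sum_{i,k}\sigma_i^2\,\E I_{i,k}.
\end{equation}
Second, by \cite[Lemma 10]{QL},
\begin{equation}\label{eq:contract}
\norm{x-\alpha\nabla f(x)-x^*}\le(1-\alpha\mu)\norm{x-x^*}\qquad\text{for }0<\alpha\le1/L .
\end{equation}

The first lemma shows that the outdated points of the distant agents are harmless.

\begin{lemma}\label{lem:grad}
Let $t<T$, and suppose that $E_l\le e^{u_l}\nu$ for all $l\le t$. Then $\delta_t:=\norm{\bar v_t-\nabla f(w_t)}$ satisfies $\Ln{\delta_t}\le2\mu e^{u_t/2}\nu$.
\end{lemma}
\begin{proof}
By \eqref{eq:orth} and \eqref{eq:batch}, the sampling noise in $\bar v_t$ has $L^2$ norm at most $\mu e^{u_t/2}\nu$. The remaining error comes from the agents of $\A_l\setminus\A_{l+1}$, $l<t$, which sample at $w_l$. By \eqref{eq:steps} there are at most $ne^{-4u_{l+1}}\le ne^{-2u_l}$ such agents. This error therefore has $L^2$ norm at most
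\[
L\sum_{l<t}e^{-2u_l}(E_l+E_t)\le2L\nu\sum_{l<t}e^{-u_l}\le4\kappa Le^{-u_t}\nu\le\mu\nu .
\]
The last two steps use \eqref{eq:steps} and $e^{u_t}\ge20\kappa^2$.
\end{proof}

The search radius $r_t$ is computed from the data. This lets us analyze a zoom stage in mean square, without conditioning on the event that the search region contains $x^*$.

\begin{lemma}\label{lem:zoom}
Under the hypothesis of Lemma~\ref{lem:grad}, if $t$ is a zoom stage, then $E_{t+1}\le e^{u_t-s_t}\nu$.
\end{lemma}
\begin{proof}
We drop the index $t$ and write $\varepsilon:=e^{-2s}$ and $U:=e^u\nu$. Since $10ps\le\min\{u,\log n\}$, \eqref{eq:net} gives
\begin{equation}\label{eq:small}
G/\sqrt n\le\varepsilon,\qquad e^{-4u}\le e^{-u/2}\le Ge^{-u/2}\le\varepsilon .
\end{equation}
From Lemma~\ref{lem:grad} and $r\le\kappa\norm{w-x^*}+\delta/\mu$ we obtain
\begin{equation}\label{eq:dr}
\Ln\delta\le2\mu\varepsilon U,\qquad \Ln r\le2\kappa U .
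\end{equation}

\textbf{Step 1: the selected point.} Strong convexity gives $\norm{w-x^*}\le\norm{\nabla f(w)}/\mu\le r+\delta/\mu$. Hence some point $w+ry$, $y\in\mathcal Y$, lies within $\varepsilon r+\delta/\mu$ of $x^*$. Let $\eta:=\max_y\norm{\hat g(y)-\nabla f(w+ry)}$. By the choice of $\hat y$,
\begin{equation}\label{eq:select}
\mu\norm{w_{t+1}-x^*}\le\norm{\nabla f(w_{t+1})}\le L(\varepsilon r+\delta/\mu)+2\eta .
\end{equation}

\textbf{Step 2: bounding $\eta$.} Let $\Delta_i(y):=\nabla f_i(w+ry)-\nabla f_i(w)$, so that $\norm{\Delta_i(y)}\le Lr$. For $i\in\A$, let $I_i(y)$ be the indicator of $y_i=y$, and let $\zeta_i,\zeta_i'$ be the sampling errors of $v_i,v_i'$. Then
\begin{align*}
\hat g(y)-\nabla f(w+ry)={}&\bigl(\bar v-\nabla f(w)\bigr)-\frac1n\sum_{i\notin\A}\Delta_i(y)
+\frac1n\sum_{i\in\A}\bigl(GI_i(y)-1\bigr)\Delta_i(y)\\
&+\frac Gn\sum_{i\in\A}I_i(y)\zeta_i'-\frac Gn\sum_{i\in\A}I_i(y)\zeta_i .
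\end{align*}
The first two terms have norms at most $\delta$ and $e^{-4u}Lr$ for all $y$.

The labels are drawn after $w$, $r$ and all $\zeta_i$ are determined, and are independent of them. For fixed $y$, the third term is thus conditionally a sum of independent centered vectors, and its second moment is at most $GL^2\E r^2/n$. The fourth term has second moment at most $G\bar\sigma^2/(n\tau_t)$ by \eqref{eq:orth}. So does the fifth, because the $\zeta_i$ are orthogonal and independent of the labels.

For these last three terms we bound the maximum over $y$ of the squared norm by the sum over $y$. With \eqref{eq:batch}, \eqref{eq:small} and \eqref{eq:dr}, this yields
\[
\Ln\eta\le\Ln\delta+\Bigl(e^{-4u}+\frac G{\sqrt n}\Bigr)L\Ln r+\frac{2G\bar\sigma}{\sqrt{n\tau_t}}
\le(4+4\kappa^2)\mu\varepsilon U .
\]
Inserting this in \eqref{eq:select} gives
\[
E_{t+1}\le(10\kappa^2+2\kappa+8)\varepsilon U\le20\kappa^2e^{-2s}U\le e^{-s}U,
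\]
because $s\ge s_*$.
\end{proof}

\subsection{Preliminary Convergence Results}

\begin{lemma}\label{lem:phases}
We have $E_T\le20\kappa^2\nu$. Moreover, for every $j\ge1$,
\[
E_{T+j}^2\le\Bigl(\frac mj\Bigr)^6E_T^2+\frac{3\bar\sigma^2}{\mu^2n\tau j}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Phase I.} The bound $E_t\le e^{u_t}\nu$ holds for $t=0$ by the definition of $\nu$. Lemma~\ref{lem:zoom} carries it across a zoom stage. In a gradient stage, \eqref{eq:contract}, Lemma~\ref{lem:grad} and $e^{u_t/2}\ge4$ give
\[
E_{t+1}\le\Bigl(1-\frac1\kappa\Bigr)E_t+\frac{\Ln{\delta_t}}{L}
\le\Bigl(1-\frac1{2\kappa}\Bigr)e^{u_t}\nu\le e^{u_{t+1}}\nu .
\]
By induction, $E_T\le e^{u_T}\nu\le20\kappa^2\nu$.

\textbf{Step 2: Phase II.} Here all agents sample at the current iterate, and the stepsizes are at most $1/L$. With $l=j+m$, \eqref{eq:orth} and \eqref{eq:contract} give
\[
E_{T+j+1}^2\le\Bigl(1-\frac3l\Bigr)^2E_{T+j}^2+\frac9{l^2}\cdot\frac{\bar\sigma^2}{\mu^2n\tau}.
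\]
Let $\Pi_l:=l(l-1)(l-2)$. Then $(1-3/l)\Pi_l=\Pi_{l-1}$ and $9\Pi_l^2/l^2=3(l-1)(l-2)(\Pi_l-\Pi_{l-1})$. Multiply the recursion by $\Pi_l^2$ and sum over the first $j$ steps. Writing now $l=j+m-1$, we get
\[
\Pi_l^2E_{T+j}^2\le\Pi_{m-1}^2E_T^2+3(l-1)(l-2)\Pi_l\,\frac{\bar\sigma^2}{\mu^2n\tau}.
\]
The claim follows from $\Pi_{m-1}\le m^3$, $\Pi_l\ge j^3$ and $l\ge j$.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the convergence rate of ZSB, deduce its transient time, and then prove that this time cannot be improved.

\begin{theorem}\label{thm:rate}
There are absolute constants $C_0,C_1$ such that Algorithm~\ref{alg} satisfies, for every agent $i$ and every $k\ge C_0\kappa^2\Psi$,
\[
\E\norm{x_{i,k}-x^*}^2\le\frac{4\bar\sigma^2}{\mu^2nk}+\frac{C_1\kappa^{10}\norm{x_0-x^*}^2}{n^4k^6}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:facts}, $20D\le\tau\le42\Psi$. A step of Phase II thus takes at most $1.1\tau$ slots, and $w_{T+j}$ reaches every agent by iteration $K_0+2D+1.1j\tau$. If $C_0$ is large, Lemma~\ref{lem:length} shows that $x_{i,k}=w_{T+j}$ for a deterministic $j$ with $j\tau\ge6k/7$. Lemma~\ref{lem:phases} and $m\le4\kappa$ then give, with an absolute constant $C$,
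\[
\E\norm{x_{i,k}-x^*}^2\le\frac{7\bar\sigma^2}{2\mu^2nk}
+\frac{C\kappa^{10}\Psi^6}{k^6}\Bigl(\frac{\bar\sigma^2}{\mu^2n\Psi}+\frac{\norm{x_0-x^*}^2}{n^{16}}\Bigr).
\]
Enlarge $C_0$ so that $C_0^5\ge2C$, and use $\Psi\le3n^2$.
\end{proof}

\subsection{Transient Time}

\begin{corollary}\label{cor:upper}
With an absolute constant $C$, the transient time of ZSB satisfies
\[
K_T\le C\kappa^2\Bigl(\Gamma_p+\frac{D\log n}{1+p^{-1}\log\min\{n,bD\}}\Bigr).
\]
If $bD\ge n^\gamma$ with $\gamma\in(0,1]$, then $K_T\le5C\gamma^{-1}\kappa^2\Gamma_p$.
\end{corollary}
\begin{proof}
On $\mathcal P$, the last term in Theorem~\ref{thm:rate} is at most $\sigma^2/(\mu^2nk)$ once $k^5\ge C_1\kappa^{10}$. As $\Psi\ge1/2$, this proves the first bound. If $\Lambda\ge\gamma\log n$, then \eqref{eq:facts} gives $\Psi\le(1+4/\gamma)\Gamma_p$.
\end{proof}

\begin{remark}
For fixed $\kappa$, the corollary improves on $\mo(n/(1-\lambda_2))$ for every graph and every dimension, already with $b=1$. This follows from the diameter argument of \cite{CFM}. Let $W$ be a symmetric stochastic mixing matrix on $\mathcal G$ with positive eigenvalues, as in \cite{HP}. A scaled Chebyshev polynomial $q$ of degree $r$ has $q(1)=1$ and $|q|\le2e^{-2r\sqrt{1-\lambda_2}}$ on $[0,\lambda_2]$. When this bound is below $1/n$, all entries of $q(W)$ are positive, which forces $D\le r$. Hence $K_T=\mo(D\log n)=\mo(\log^2n/\sqrt{1-\lambda_2})$.
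\end{remark}

\subsection{Optimality}

From now on $L\ge3\mu$. The substitution $f_i(x)=\frac{\sigma^2}{\mu}\tilde f_i\bigl(\frac\mu\sigma(x-x_0)\bigr)$ reduces the lower bounds to the case $\mu=\sigma=1$, $x_0=0$, which we assume in the proofs. Set $a_*:=\frac12\log(5C_*)$. All hard instances have Gaussian noise $N(0,I/p)$, strongly convex local costs, $\norm{x^*}\le1$ and $\sum_i\norm{\nabla f_i(x^*)}^2\le n$. They therefore meet the conditions of \cite{HP} as well.

The next lemma hides $x^*$ behind a sequence of clues. Clue $j$ is held by a set $S_j$ of agents and tells where to sample in order to find clue $j+1$.

\begin{lemma}\label{lem:relay}
There is an absolute constant $A_0\ge5$ with the following property. Let $J\ge2$, let $S_1,\dots,S_J\subseteq\N$ be nonempty, let $d_1,\dots,d_{J-1}$ be positive integers, and let $V\ge1$. Suppose that, for each $j<J$, every agent of $S_{j+1}$ has at most $V$ agents of $S_j$ at distance less than $d_j$. Suppose also that numbers $a_1,\dots,a_J$ and $a_{J+1}=a_*$ satisfy
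\begin{equation}\label{eq:a}
a_j\ge\Bigl(1+\frac8p\Bigr)a_{j+1}+\log\frac n{|S_j|}+A_0\quad(1\le j\le J),\qquad 9Ve^{2a_1}\le n .
\end{equation}
Then $K^*>d_1+\dots+d_{J-1}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:relay}.
\end{proof}

\begin{lemma}\label{lem:two}
There are $c,X_0>0$, depending only on $C_*$, such that the following holds. Let $S,S'\subseteq\N$, possibly equal, each have at least $ne^{-\beta}$ agents. Let $d\ge1$ be an integer, and suppose that every agent of either set has at most $V\ge1$ agents of the other at distance less than $d$. If $X:=\log(n/V)/(1+\beta)\ge X_0$, then $K^*\ge c\,d\,\ell_p(X)$.
\end{lemma}
\begin{proof}
Let $B:=a_*+A_0$ and $J:=\lfloor\frac18\ell_p(X/(8B))\rfloor$. For large $X_0$ we have $\ell_p(X/(8B))\ge\log(1+X/(8B))\ge32$. By concavity,
\[
J-1\ge\tfrac1{16}\ell_p(X/(8B))\ge\ell_p(X)/(128B).
\]
Let the sets $S_j$ alternate between $S$ and $S'$, let $d_j=d$, and define $a_j=(1+8/p)a_{j+1}+\beta+A_0$ from $a_{J+1}=a_*$. Then
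\[
a_1=a_*+\Bigl(\bigl(1+\tfrac8p\bigr)^J-1\Bigr)\Bigl(a_*+\frac{p(\beta+A_0)}8\Bigr)
\le a_*+\frac{X}{8Bp}\cdot pB(1+\beta)=a_*+\frac18\log\frac nV .
\]
Since $\log(n/V)\ge X_0$, the last condition of \eqref{eq:a} holds for large $X_0$. Lemma~\ref{lem:relay} gives $K^*>(J-1)d$.
\end{proof}

\begin{theorem}\label{thm:every}
Let $L\ge3\mu$. There are $c,n_0>0$, depending only on $C_*$, and an absolute constant $C$ such that, for every dimension $p$ and every connected graph with $n\ge n_0$ agents,
\[
c\,\Gamma_1\le K^*\le C\kappa^2\Gamma_p\le C\kappa^2p\,\Gamma_1 .
\]
In particular, for fixed $p$ and $\kappa$ we have $K^*=\Theta(\Gamma_1)$ uniformly over all graphs.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper} with $b=n$ and from \eqref{eq:facts}.

For the lower bound, let $\rho\ge1$ be the least radius of a ball containing at least $n/2$ agents. In this proof $o$ denotes the center of such a ball. With $\varphi(u):=\max\{R_o(u)-\rho,0\}$,
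\begin{equation}\label{eq:split}
\Gamma_1\le\rho\log(1+2\log n)+\int_0^{2\log n}\frac{\varphi(u)}{1+u}\,du .
\end{equation}
We show that both terms are $\mo(K^*)$, with constants depending only on $C_*$.

\textbf{Step 1: the first term.} Let $d:=\lceil\rho/2\rceil$, and let $\B(i,d-1)$ be a ball of radius $d-1$ with the most agents. If it has at most $ne^{-\sqrt{\log n}}$ agents, apply Lemma~\ref{lem:two} with $S=S'=\N$, $\beta=0$ and $V=|\B(i,d-1)|$.

Otherwise take $S=\B(i,d-1)$ and $S'=\N\setminus\B(i,\rho-1)$. Then $|S'|>n/2$ by the minimality of $\rho$, and $\dist(S,S')\ge\rho-d+1\ge d$. Apply Lemma~\ref{lem:two} with $\beta=\sqrt{\log n}$ and $V=1$.

In both cases $X\ge\frac12\sqrt{\log n}$, so $K^*\ge c\,d\log(1+\frac12\sqrt{\log n})$. The first term of \eqref{eq:split} is therefore $\mo(K^*)$.

\textbf{Step 2: $D=\mo(K^*)$.} Let $k:=\lceil D/2\rceil-1$. As $K^*\ge1$, we may assume $k>8C_*$. Take two agents at distance $D$. One of them, say $i_0$, is at distance at least $D/2$ from at least $n/2$ agents. For a unit vector $v$, consider the two instances
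\[
f_{i_0}(x)=\norm x^2\mp\sqrt n\langle v,x\rangle,\qquad f_i(x)=\norm x^2\quad(i\ne i_0).
\]
Their minimizers are $\pm v/(2\sqrt n)$. If $\dist(i,i_0)>k$, then $x_{i,k}$ has the same law in both instances, so its two mean square errors average at least $1/(4n)$. In one instance the error averaged over the agents is thus at least $1/(8n)>C_*/(nk)$. Hence $K^*\ge k+1\ge D/2$.

\textbf{Step 3: the integral.} Let $\beta_l:=100^l(a_*+A_0+1)$ and $\varphi_l:=\varphi(\beta_l)$ for $l\ge0$. Let $N$ be the largest integer with $\beta_{N+1}\le\frac14\log n$; for large $n_0$ we have $N\ge0$. The function $\varphi$ is nondecreasing and at most $D$, and $2\log n<8\cdot10^4\beta_N$. The integral in \eqref{eq:split} is therefore at most
\[
\varphi_0\log(1+\beta_0)+(\log100)\sum_{l=1}^N\varphi_l+D\log(8\cdot10^4).
\]
By Step 2, it suffices to prove $K^*\ge\sum_{l=0}^N\varphi_l$.

We may assume $\varphi_N\ge1$. Let $l_0$ be the first index with $\varphi_{l_0}\ge1$, and set
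\[
\mathcal H:=\B(o,\rho),\qquad \mathcal T_l:=\N\setminus\B\bigl(o,R_o(\beta_l)-1\bigr)\quad(l_0\le l\le N).
\]
For these $l$ we have $R_o(\beta_l)\ge2$, so minimality in \eqref{eq:Gamma} gives $|\mathcal T_l|>ne^{-\beta_l}$. Also $\dist(\mathcal T_l,\mathcal H)\ge\varphi_l$. Apply Lemma~\ref{lem:relay} with $V=1$ to the sequence
\[
\mathcal T_N,\ \mathcal H,\ \mathcal T_{N-1},\ \mathcal H,\ \dots,\ \mathcal T_{l_0},\ \mathcal H,
\]
taking $d_j=\varphi_l$ for each consecutive pair that contains $\mathcal T_l$. Take $a_j=\beta_{l+1}$ for $\mathcal T_l$, and $a_j=10\beta_l$ for the copy of $\mathcal H$ that follows it. Condition \eqref{eq:a} holds because $1+8/p\le9$, $a_*\le\beta_{l_0}$, and
\[
100\beta_l\ge90\beta_l+\beta_l+A_0,\qquad
10\beta_l\ge9\beta_l+\log2+A_0,\qquad
9e^{2\beta_{N+1}}\le9\sqrt n\le n .
\]
This gives $K^*>\sum_{l=0}^N\varphi_l$ and completes the proof.
\end{proof}

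The factor $p$ between the two bounds disappears on the usual topologies. For $\gamma\in(0,1)$, call a graph \emph{$\gamma$-spread} if at least one of the following holds:
\begin{enumerate}
\item[(i)] two sets of at least $\gamma n$ agents each are at distance at least $\gamma D$;
\item[(ii)] every agent has at most $n^{1-\gamma}$ agents at distance less than $\gamma D$.
\end{enumerate}

\begin{theorem}\label{thm:dim}
Let $L\ge3\mu$. On every $\gamma$-spread graph with $n\ge n_0(\gamma,C_*)$, and for every $p\ge1$,
\[
c\,\gamma^2\,Dp\log\Bigl(1+\frac{\log n}p\Bigr)\le K^*\le C\kappa^2\,Dp\log\Bigl(1+\frac{\log n}p\Bigr),
\]
where $c>0$ depends only on $C_*$ and $C$ is absolute.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:every} and \eqref{eq:facts}. For the lower bound, use Lemma~\ref{lem:two} with $d=\lceil\gamma D\rceil$. In case (i), take the two given sets, $\beta=\log(1/\gamma)$ and $V=1$. In case (ii), take $S=S'=\N$, $\beta=0$ and $V=n^{1-\gamma}$. In both cases $X\ge\gamma\log n$, so $\ell_p(X)\ge\gamma\ell_p(\log n)$.
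\end{proof}

\section{Examples}\label{sec:ex}

Rings and square grids satisfy (i). Bounded-degree expanders and complete graphs satisfy (ii). Table~\ref{tab:ex} gives the resulting orders for fixed $\kappa\ge3$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Graph & Bound of \cite{HP} & $K^*$, fixed $p$ & $K^*$, $p\ge\log n$\\ \hline
Ring & $n^3$ & $n\log\log n$ & $n\log n$\\
Square grid & $n^2$ & $\sqrt n\log\log n$ & $\sqrt n\log n$\\
Bounded-degree expander & $n$ & $\log n\,\log\log n$\,$^\dagger$ & $\log^2n$\\
Complete graph & $n$ & $\log\log n$\,$^\dagger$ & $\log n$\\ \hline
\end{tabular}
\caption{Orders of the optimal transient time. ZSB attains the entries marked $\dagger$ with $b=\lceil n^\gamma\rceil$ for any fixed $\gamma>0$, and the other entries for $K^*$ with $b=1$.}
\label{tab:ex}
\end{table}

Size and diameter do not determine $K^*$. Attach a path of $\lfloor\sqrt n\rfloor$ agents to a clique formed by the others. For $o$ in the clique, $R_o(u)=1$ when $u\le\frac12\log n$. Hence $\Gamma_1=\Theta(\sqrt n)$, and $K^*=\Theta(\sqrt n)$ in fixed dimension. The square grid has a diameter of the same order but needs $\Theta(\sqrt n\log\log n)$ iterations.

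These statements concern growth in $n$. With our constants, zoom stages occur only on very large networks, and we make no claim about practical performance.

\section{Conclusions}

In fixed dimension, the shortest transient time available on a graph is the distance functional $\Gamma_1$, up to constant factors. On rings, grids and expanders it is $Dp\log(1+p^{-1}\log n)$ in every dimension. Three questions remain open: the exact dependence on $p$ for graphs that are not spread, the optimal dependence on $\kappa$, and the cost of short messages of bounded precision when $D=n^{o(1)}$.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$, and let $\chi(x):=\chi_0(\norm x^2)$. Then $\norm{\nabla\chi}\le A$ and $\norm{\nabla^2\chi}\le A$ for a constant $A\ge1$ independent of $p$. Set
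\[
A_0:=5+\log(12A),\qquad t_j:=\sum_{l<j}d_l,\qquad k:=t_J,\qquad
h_j:=\frac{e^{a_j}}{\sqrt{nk}},\qquad \pi_j:=\frac{|S_j|}n .
\]
By \eqref{eq:a}, we have $h_1\le\frac13$, $h_{j+1}\le e^{-5}h_j$ and $Vd_jh_j^2\le1$.

\textbf{Step 1: the instances.} For $j\le J$, let $\Theta_j$ be a maximal subset of $\{\theta:\norm\theta\le\pi_jh_j/(6A)\}$ whose points are more than $2h_{j+1}$ apart. The closed balls of radius $2h_{j+1}$ around its points cover that set. Comparing volumes and using \eqref{eq:a},
\begin{equation}\label{eq:pack}
|\Theta_j|\ge\Bigl(\frac{\pi_jh_j}{12Ah_{j+1}}\Bigr)^p\ge e^{5p+8a_{j+1}} .
\end{equation}
Given $\theta=(\theta_1,\dots,\theta_J)\in\prod_j\Theta_j$, put $c_j:=\sum_{l<j}\theta_l$ and
\[
\psi_j(x):=-\frac2{\pi_j}\langle\theta_j,x-c_j\rangle\,\chi\Bigl(\frac{x-c_j}{h_j}\Bigr),\qquad
f_i(x):=\norm x^2+\sum_{j:\,i\in S_j}\psi_j(x).
\]
The function $\psi_j$ depends only on $\theta_1,\dots,\theta_j$ and vanishes when $\norm{x-c_j}\ge h_j$. The product rule gives
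\[
\norm{\nabla\psi_j}\le\frac{2(1+A)\norm{\theta_j}}{\pi_j}\le h_j,\qquad
\norm{\nabla^2\psi_j}\le\frac{6A\norm{\theta_j}}{\pi_jh_j}\le1 .
\]
Its Hessian vanishes outside the shell $h_j/2<\norm{x-c_j}<h_j$. These shells are disjoint, because $\norm{\theta_j}+h_{j+1}\le h_j/2$. Hence $I\preceq\nabla^2f_i\preceq3I$.

Since $\norm{c_{J+1}-c_j}\le\sum_{l\ge j}h_l/6\le h_j/5$, we have $\nabla f(c_{J+1})=2c_{J+1}-2\sum_j\theta_j=0$. Thus $x^*=c_{J+1}$, with $\norm{x^*}\le1$ and $\norm{\nabla f_i(x^*)}\le2h_1\le1$. With independent $N(0,I/p)$ noise, each such instance belongs to $\mathcal P$.

\textbf{Step 2: auxiliary experiments.} Fix a method and represent its randomness by a seed. Draw the $\theta_j$ independently and uniformly. We compare the following laws of $\theta$, the seed, and the samples of iterations $0,\dots,k-1$:
\begin{itemize}
\item under $P$, the samples come from the instance above;
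\item under $Q$, each term $\psi_j$ is omitted from the oracles at iterations $t<t_j$;
\item under $Q_j$, the oracles are as in $Q$, but $\psi_j,\dots,\psi_J$ are omitted at all iterations.
\end{itemize}
Under $Q_j$, the vector $\theta_j$ is independent of the pair formed by $c_j$ and the run of the method. The closed balls of radius $h_{j+1}$ around the points of $c_j+\Theta_j$ are disjoint. So every point $z$ computed by the method satisfies
\begin{equation}\label{eq:blind}
Q_j\bigl(\norm{z-c_{j+1}}\le h_{j+1}\bigr)\le1/|\Theta_j| .
\end{equation}

\textbf{Step 3: clues are rarely found early.} Fix $j<J$, $i\in S_{j+1}$ and $t<t_{j+1}$. The query $z_{i,t}$ is a function of the seed and of the samples indexed by
\[
\mathcal C:=\bigl\{(i',t'):0\le t'\le t-\max\{1,\dist(i,i')\}\bigr\}.
\]
By the triangle inequality, each query $z_{i',t'}$ with $(i',t')\in\mathcal C$ is a function of the seed and of earlier samples in $\mathcal C$. Restrict $Q$ and $Q_j$ to $\theta$, the seed and the samples in $\mathcal C$. Their likelihood ratio $Z=dQ/dQ_j$ is then a product of Gaussian likelihood ratios, one per sample.

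The two conditional means of a sample in $\mathcal C$ can differ only if $i'\in S_j$ and $t_j\le t'<t_{j+1}$. In that case $\dist(i,i')\le t-t'<d_j$. So at most $Vd_j$ samples, with deterministic indices, are affected, and each mean is shifted by at most $h_j$. For covariance $I/p$ and a shift $v$, the likelihood ratio has second moment $e^{p\norm v^2}$. Conditioning successively, from the last sample to the first, gives
\[
\E_{Q_j}Z^2\le\exp(pVd_jh_j^2)\le e^p .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:blind} and \eqref{eq:pack},
\[
Q\bigl(\norm{z_{i,t}-c_{j+1}}\le h_{j+1}\bigr)\le\bigl(e^p/|\Theta_j|\bigr)^{1/2}\le e^{-2p-4a_{j+1}} .
\]
Since $\nabla\psi_{j+1}$ vanishes outside this ball and has norm at most $h_{j+1}$,
\begin{equation}\label{eq:early}
\bigl(\E_Q\norm{\nabla\psi_{j+1}(z_{i,t})}^2\bigr)^{1/2}\le h_{j+1}e^{-p-2a_{j+1}}=\frac{e^{-p-a_{j+1}}}{\sqrt{nk}} .
\end{equation}

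\textbf{Step 4: comparing $Q$ with $P$.} As $t_1=0$, the term $\psi_1$ is never omitted under $Q$. Also $\sum_{j\le J}e^{-a_j}\le1$ by \eqref{eq:a}. The chain rule for relative entropy, Minkowski's inequality and \eqref{eq:early} yield
\[
\mathrm{KL}(Q\,\|\,P)=\frac p2\sum_{i\in\N}\sum_{t<k}\E_Q\Bigl\|\sum_{j:\,i\in S_j,\ t<t_j}\nabla\psi_j(z_{i,t})\Bigr\|^2
\le\frac p2e^{-2p}\le\frac18 .
\]
By Pinsker's inequality, the total variation distance between $P$ and $Q$ is at most $1/4$.

Finally, $Q=Q_J$ because $k=t_J$. Hence \eqref{eq:blind} gives $Q(\norm{x_{i,k}-x^*}>h_{J+1})\ge1/2$ for every $i$, and this event has probability at least $1/4$ under $P$. Averaging over $i$, we find a value of $\theta$ for which
\[
\frac1n\sum_{i=1}^n\E\norm{x_{i,k}-x^*}^2\ge\frac{h_{J+1}^2}4=\frac{5C_*}{4nk}>\frac{C_*}{nk}.
\]
Thus $K_T>k$ for every method.\qed

\begin{thebibliography}{99}\small
\bibitem{AD} A. Agarwal and J. C. Duchi, \emph{Distributed delayed stochastic optimization}, NeurIPS, 2011.
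\bibitem{AS} Y. Arjevani and O. Shamir, \emph{Communication complexity of distributed convex learning and optimization}, NeurIPS, 2015.
\bibitem{CFM} F. R. K. Chung, V. Faber, and T. A. Manteuffel, \emph{An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian}, SIAM J. Discrete Math., 7 (1994).
\bibitem{Dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, \emph{Optimal distributed online prediction using mini-batches}, J. Mach. Learn. Res., 13 (2012).
\bibitem{DRY} J. Duchi, F. Ruan, and C. Yun, \emph{Minimax bounds on stochastic batched convex optimization}, COLT, PMLR 75 (2018), pp.~3065--3162.
\bibitem{HP} K. Huang and S. Pu, \emph{Improving the transient times for distributed stochastic gradient methods}, arXiv:2105.04851, 2021.
\bibitem{HPN} K. Huang, S. Pu, and A. Nedi\'c, \emph{An accelerated distributed stochastic gradient method with momentum}, arXiv:2402.09714, 2024.
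\bibitem{JZ} R. Johnson and T. Zhang, \emph{Accelerating stochastic gradient descent using predictive variance reduction}, NeurIPS, 2013.
\bibitem{KAK} N. Kluger, A. Attia, and T. Koren, \emph{Near-optimal decentralized stochastic convex optimization over networks}, arXiv:2606.04757, 2026.
\bibitem{POP} S. Pu, A. Olshevsky, and I. Ch. Paschalidis, \emph{A sharp estimate on the transient time of distributed stochastic gradient descent}, arXiv:1906.02702, 2019.
\bibitem{QL} G. Qu and N. Li, \emph{Harnessing smoothness to accelerate distributed optimization}, IEEE Trans. Control Netw. Syst., 5 (2018).
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, \emph{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, ICML, 2017.
\bibitem{STU} A. Smith, A. Thakurta, and J. Upadhyay, \emph{Is interaction necessary for distributed private learning?}, IEEE Symposium on Security and Privacy, 2017.
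\bibitem{SY} M. Sun and K. Yuan, \emph{Accelerated decentralized stochastic gradient descent for strongly convex optimization}, arXiv:2606.07496, 2026.
\bibitem{TR} A. Tyurin and P. Richt\'arik, \emph{On the optimal time complexities in decentralized stochastic asynchronous optimization}, NeurIPS, 2024.
\bibitem{YP} R. You and S. Pu, \emph{B-ary tree push-pull method is provably efficient for distributed learning on heterogeneous data}, arXiv:2404.05454, 2024.
\bibitem{YAH} K. Yuan, S. A. Alghunaim, and X. Huang, \emph{Removing data heterogeneity influence enhances network topology dependence of decentralized SGD}, J. Mach. Learn. Res., 24 (2023).
\bibitem{Yuan22} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, \emph{Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization}, arXiv:2210.07863, 2022.
\end{thebibliography}

\end{document}
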